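# Neighborhood Stability on All Large Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with binary preferences over one another are assigned to the vertices of a graph, and each agent counts her approved neighbors. An assignment is *neighborhood stable* if no two adjacent agents both gain by swapping. Aziz, Lisowski, Suzuki and Vollen proved that such assignments always exist on paths and cycles, and asked about trees. We show that every sufficiently large tree admits one for every binary preference profile. The size threshold is an absolute constant, which we do not compute. The degrees of the tree are unrestricted, and every vertex is occupied. For trees of any size, we find an assignment in which the members of each adjacent blocking pair gain only one approved neighbor each. We also show that swap dynamics converge on every tree if the preference graph has no induced directed triangle.

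## 1 Introduction

A company has fixed its reporting hierarchy and must now fill the positions. Each employee will work with her manager and her direct reports, and she hopes to like as many of them as possible. Her feelings need not be returned. If a manager and one of her reports would both be happier in each other's positions, they will ask to trade. Can the company always staff the hierarchy so that this never happens?

This is a seat arrangement problem in the sense of Bodlaender et al. [5], with a tree as the *seat graph*. The requirement is *neighborhood stability*, introduced by Aziz, Lisowski, Suzuki and Vollen [2]. They asked which seat graphs guarantee it under binary preferences. They proved that paths and cycles do, and that $K_{t,t}$ does not for any odd $t\ge3$. Trees were left open.

Trees are harder than paths for two reasons. A swap at a vertex of high degree can hurt many third parties, so local improvement may never end. Moreover, high-degree vertices compete for the same popular agents, while unpopular agents must still be seated somewhere. We address the following question.

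> *Does a tree admit a neighborhood stable assignment for every binary preference profile?*

**Contributions.** Our central result, Theorem 2, is that the answer is yes for every tree with at least $n_0$ vertices, where $n_0$ is an absolute constant. No assumption is made on the shape of the tree or on the approval relation. Thus at most finitely many trees can fail. We do not decide whether any does, and we give neither an explicit $n_0$ nor a running-time bound.

The proof first seats a small part of the tree, leaving vacancies that any set of agents can later fill safely. It then seats the remainder, with the benefit of having more agents than seats. The agents left over take the vacancies.

For trees of every size, Theorem 1 gives stability up to one approved neighbor. It gives exact stability when the preference graph has no induced directed triangle. Without that assumption, swap dynamics can be trapped forever (Proposition 1).

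### Related Work

The closest work is [2]. Besides the results above, it proves existence when the directed feedback vertex set number of the preference graph is at most the number of leaves of the seat graph. Berriaud et al. [3] showed that short-range swaps converge on paths under binary preferences. The tie-breaking in our Theorem 1 is modeled on their argument. We know of no published guarantee for general trees with unrestricted binary preferences.

Symmetric or acyclic preferences yield stable outcomes in several related models [5, 6, 13]. The complexity of stability under arbitrary swaps is studied in [5, 7, 10]. In Schelling games, trees may have no swap equilibrium [1] but always have a local one [4]. Deligkas et al. [8] treat local jumps on trees under anonymous preferences. These results rely on types or anonymity, which we do not have. Glitzner [9] lets the planner design the seat graph, under a different notion of stability.

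We borrow several tools from extremal graph theory. Preparing a structure for leftover vertices is the absorbing method of Rödl, Ruciński and Szemerédi [14]. The dichotomy between leaves and bare paths is from Krivelevich [11]. Cutting a tree into small pieces, and embedding greedily after deleting elements of low degree, are standard techniques; see, e.g., [12].

## 2 Preliminaries

There are $n$ agents and a loopless directed *preference graph* on them. We write $a\to b$ if $a$ *approves* $b$, and say that $a$ *disapproves* all other agents $b\ne a$. Two agents are *linked* if at least one approves the other, and *friends* if both do. For a set $Z$, let $a(Z)$ be the number of its members approved by $a$.

An *assignment* is a bijection from the agents to the vertices, or *seats*, of a tree $T$. An agent's utility is the number of neighbors she approves. Two agents form a *blocking pair* if exchanging their seats strictly increases both utilities.

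**Definition 1 ([2]).** An assignment is *neighborhood stable* if no two agents on adjacent seats form a blocking pair.

We root $T$ and use the same letter for a seat and its occupant. Let $m(v)$ be the number of children of $v$. For an edge $pc$ with parent $p$, let $X_c$ be the set of neighbors of $p$ other than $c$, and let $Y_c$ be the set of children of $c$. Note that $|X_c|\le m(p)$. The gains from swapping are
$$p(Y_c)-p(X_c)\qquad\text{and}\qquad c(X_c)-c(Y_c).$$
The edge is *safe* unless both are positive. A seat is *full* if it approves all its children. The child $c$ is *big* if $m(c)\ge m(p)$, and *small* otherwise.

**Example 1.** Take the path $g,p,c,y$, rooted at $g$, with arcs $g\to p\to c\to g$ and $p\to y$. Then $X_c=\{g\}$ and $Y_c=\{y\}$. Both gains equal one, so $pc$ is not safe.

**Observation 1.** *Each of the following conditions makes $pc$ safe.*

- **(S1)** $p(Y_c)\le p(X_c)$. This holds, for instance, if $p$ approves no child of $c$.
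- **(S2)** $c(Y_c)\ge c(X_c)$.
- **(S3)** $p$ is full, and $c$ is small or full.
- **(S4)** $p(Y_c)-c(Y_c)+c(X_c)-p(X_c)\le1$.

Indeed, (S3) implies (S1) if $c$ is small and (S2) if $c$ is big. The expression in (S4) is the sum of the two gains.

A set of agents is *homogeneous* if it spans no arcs, all arcs, or exactly the arcs from earlier to later members in some order. Put $M(K)=2\cdot4^{4K}$. By Ramsey's theorem, any $M(K)$ agents contain a homogeneous set of size $K$ whose members *agree* about a prescribed further agent, meaning that all or none of them approve her.

**Observation 2.** *Seat a homogeneous set on some seats in its order, ancestors first. On an edge between two of its members, every other member contributes at most $0$ to the expression in (S4). Hence, if the set fills a subtree and agrees about the agent above its root, all edges of the subtree are safe. They remain safe if one leaf is given to an arbitrary agent.*

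## 3 Swap Dynamics on Trees

*Swap dynamics* repeatedly let an adjacent blocking pair swap. We first show that they cannot settle our question.

**Proposition 1.** *There are an instance on a tree with 14 seats and an assignment from which no swap dynamics converge.*

*Proof.* Take two adjacent centers. Give each three further neighbors, and attach a leaf to each of these six seats. The agents are $a_i,b_i$ for $i\in\mathbb Z_4$, and six agents who approve nobody and are approved by every $a_i$ and $b_i$. Let $a_i\to a_{i+1}$ and $b_j\to b_{j+1}$. Let $a_i\to b_j$ if $i+j$ is even, and $b_j\to a_i$ otherwise.

Consider the assignments with the six extra agents on the leaves, the $a$'s on one side and the $b$'s on the other. Let $a_i,b_j$ hold the centers. They do not block, since $a_i$ gains nothing if $i+j$ is even and $b_j$ gains nothing otherwise. Edges to leaves are safe, so the dynamics stay within this family. However, $a_i,a_{i+1}$ block if $i+j$ is odd, and $b_j,b_{j+1}$ block if it is even. ∎

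The obstacle is always the triangle of Example 1.

**Theorem 1.** *For every tree and every binary profile, some assignment has the property that both members of each adjacent blocking pair gain exactly one. If the preference graph has no induced directed triangle, swap dynamics converge from every assignment.*

*Proof.* Let $\Phi$ count the edges on which the parent approves the child, and put $\alpha(x,y)=\mathbb I[x\to y]-\mathbb I[y\to x]$. Suppose $p,c$ block with total gain $G\ge2$, and let $g$ be the parent of $p$. Their swap changes $\Phi$ by
$$G-\alpha(g,p)-\alpha(p,c)-\alpha(c,g),$$
where terms involving $g$ are omitted if $p$ is the root. This is negative only if $G=2$ and $g,p,c$ induce a directed triangle.

If the change is zero, then $g$ exists and $\alpha(g,c)<\alpha(g,p)$. The list of the values $\alpha(\text{parent},\text{child})$, with edges ordered by depth, then decreases lexicographically. So every swap other than the triangle case increases $\Phi$, or preserves $\Phi$ and decreases the list. This proves the second claim. For the first, maximize $\Phi$ and then minimize the list. ∎

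## 4 Seating with Agents to Spare

From now on we consider a sequence of instances with $n\to\infty$, and all statements are for large $n$. Asymptotic bounds that concern many agents or seats are uniform over them. An agent is *unused* if she has no seat. This section seats forests when linearly many agents may remain unused.

### 4.1 Pieces and Templates

**Lemma 1.** *Let $\zeta>0$, and take a rooted tree with at most $n$ seats, $h$ of which are marked. There is a set of at most $12(1/\zeta+h+1)$ separators, containing the root and the marked seats, such that each component left after deleting them satisfies the following. It has at most $\zeta n$ seats, at most one separator has its parent in it, and this separator lies at least six levels below its top seat.*

We call that separator the *exit*. A component together with its exit, if it has one, is a *piece*.

*Proof.* Repeatedly select a deepest seat whose remaining subtree has more than $\zeta n$ seats, and remove that subtree. This selects at most $1/\zeta$ seats. Add the root and the marked seats. Close the set under lowest common ancestors, which at most doubles it and leaves at most one exit per component. If an exit is too close to the top of its component, add the at most five seats of the component above it. The rest of that component splits into components without exits. ∎

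We use three structures in the preference graph.

- A set $H$ is *$\eta$-sparse* if each member is linked to at most $\eta|H|$ members.
- A *mutual template of width $w$* is a nonempty set in which each member has at least $w$ friends.
- A *cyclic template of width $w$* is a nonempty set of triples $(a_1,a_2,a_3)$ with $a_1\to a_2\to a_3$, $a_2\nrightarrow a_1$ and $a_3\nrightarrow a_2$. Any two entries of a triple must occur, in the same positions, in at least $w$ triples.

A template of width $w$ seats any forest with at most $w$ seats greedily from the top. Excess width allows us to avoid that many prescribed agents.

With a mutual template, adjacent seats receive friends, so all seats are full. With a cyclic template, we label the levels cyclically by $1,2,3$, starting with any label. Every downward path of at most three seats is placed in a triple, at the positions given by the labels. Seats labeled 1 or 2 are then full, and seats labeled 2 or 3 approve no grandchild. In both cases all edges satisfy (S1) or (S3), whoever sits above the roots.

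**Lemma 2.** *For every $\eta\in(0,1)$ there is $\lambda>0$ such that every set $R$ of agents contains an $\eta$-sparse set of size at least $|R|/4$ or a template of width $\lambda|R|$.*

*Proof.* Let $N=|R|$ and $\kappa=\eta/200$. If there are at least $\kappa N^2$ pairs of friends, repeatedly delete agents with fewer than $\kappa N$ friends. A mutual template remains.

Next suppose that at least $\kappa N$ agents each have at least $\kappa N$ unreciprocated incoming arcs and at least $\kappa N$ unreciprocated outgoing arcs. This gives $\kappa^3N^3$ triples of the required form. Whenever a pair of entries occurs in fewer than $\kappa^3N/3$ triples, delete those triples. There are at most $3N^2$ pairs, so a cyclic template remains.

Otherwise, some $N/3$ or more agents each have fewer than $\kappa N$ unreciprocated arcs in one and the same direction. They span at most $2\kappa N^2$ linked pairs. At most $N/12$ of them are linked to more than $\eta N/4$ of the others. Delete these agents. ∎

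The last step also shows that $\Omega(n)$ agents spanning $o(n^2)$ arcs contain an $o(1)$-sparse set of size $\Omega(n)$.

**Lemma 3.** *Let $H$ be $\eta$-sparse, and let $H'\subseteq H$ satisfy $|H'|\ge\max(|H|/4,2k)$. Then $H'$ contains $k$ agents, each of whom approves at most $16\eta k$ of the others.*

*Proof.* A random $2k$-subset of $H'$ has expected average out-degree at most $8\eta k$. In a subset meeting this bound, at least half of the members have out-degree at most $16\eta k$. ∎

### 4.2 When Some Agents Approve Few Others

An agent who approves few others makes a good separator, since we can leave out the agents she approves.

**Lemma 4.** *For every $\varepsilon>0$ there are $J$ and $\delta>0$ with the following property. Let $F$ be a rooted forest and $R$ a set of at least $|F|+\varepsilon n$ agents. Let $Q$ be a disjoint set of $J$ agents, each approving at most $\delta n$ agents. Then $F$ can be seated from $R\cup Q$ so that all its edges are safe, whoever sits above its roots.*

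*Proof.* Join the roots to an auxiliary root and apply Lemma 1, with $\zeta$ small in terms of $\varepsilon$. The number of separators is at most a constant $\sigma$. Put $J=M(\sigma)$ and $\delta=\varepsilon/(2\sigma)$.

Seat a homogeneous subset of $Q$ on the separators in $F$, ancestors first. Delete from $R$ everybody they approve. The components will be seated from what remains of $R$. An edge between two separators then satisfies (S4), since only an agent above a root can contribute positively. An edge from a separator down to a component satisfies (S1). An edge down to an exit satisfies (S2).

When we reach a component, at least $\varepsilon n/2$ agents are available. If it has an exit $s$, keep at least half of them who agree about $s$. Apply Lemma 2 with $\eta=1/10$.

Suppose we obtain a template. If there is no exit, or nobody approves $s$, we can ignore $s$. Otherwise the parent of $s$ can be full. A mutual template then makes all seats of the component full. For a cyclic template, choose the labels so that $s$ has label 3. Its grandparent has label 1, so all the properties above still hold.

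Suppose we obtain a sparse set. Seat the component greedily so that no seat is linked to its grandparent within the component, and so that the parent of $s$ approves none of its siblings. The edge above that parent satisfies (S2), and all other edges satisfy (S1). ∎

### 4.3 When Most Agents Approve Many Others

We next seat a piece whose top agent has been imposed on us.

**Lemma 5.** *For all $\varepsilon>0$ and $0<\eta\le1/20$ there is $\zeta>0$ with the following property. Let $S$ be a piece, or a complete subtree, with at most $\zeta n+1$ seats. Suppose its top seat $z$ is occupied, and let $0\le d\le m(z)$. Let $R$ be a set of at least $\varepsilon n/2$ unused agents. Suppose each member of $R$, and also $z$ if $d>0$, can be supplied on request with unused agents outside $R$ whom she approves. Call these agents helpers.*

*Then the rest of $S$ can be seated from $R$ and at most*
$$d+\sqrt{(d+1)|S|}+16\eta|S|$$
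*helpers, so that:*

1. *$z$ approves at least $d$ children, and if $d=0$ then its children come from $R$;*
2. *the exit comes from $R$, and all edges of $S$ are safe whoever sits above $z$, provided the exit is eventually full.*

*Proof.* First let $d=0$. In this case we assume only that $|R|\ge\varepsilon n/5$ and that the exit has depth at least five in $S$. Keep at least half of $R$ so that $z$ approves all or none of the kept agents, and apply Lemma 2.

If we obtain a template, use it below $z$. In the cyclic case, ensure that neither the children of $z$ nor the parent of the exit have label 3. Each requirement excludes only one of the three labelings. The edges at $z$ satisfy (S3) or (S1), and the edge to the exit satisfies (S3).

Otherwise we obtain an $\eta$-sparse set $H$, and $|H|\ge10|S|$ if $\zeta$ is small. Call $z$ and the helpers *foreign*. All other seats are *ordinary* and receive members of $H$. We fill $S$ from the top by three rules.

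- An ordinary seat with an ordinary grandparent is not linked to that grandparent.
- If a foreign seat $f$ approves less than half of $H$, its grandchildren are members of $H$ that it disapproves.
- If $f$ approves at least half of $H$, its children are members that it approves, chosen by Lemma 3. Each big child $c$ then receives $c(X_c)$ helpers as children. For $f=z$, we count the seat above $z$ as approved.

Foreign seats lie at even depths, and at least $|H|/4$ candidates are always available. An edge whose upper seat is ordinary, or falls under the second rule, satisfies (S1). Under the third rule $f$ is full, so its edges to small children satisfy (S3). Its edges to big children satisfy (S2).

A big child $c$ of a helper receives at most $16\eta\,m(c)<m(c)$ helpers. We keep these off the path to the exit, so that path has no foreign seat below depth two. Choose the exit before its siblings, and let it approve none of them. Its edge then satisfies (S2).

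A big child of $z$ may need one extra helper. There are at most $\min(m(z),|S|/m(z))\le\sqrt{|S|}$ such children, which gives the bound for $d=0$. Note that $z$ is full if it approves all of $R$, and approves no grandchild if it approves nobody in $R$.

Now let $d>0$. If $z$ approves at least half of $R$, apply the first part to those agents. Otherwise let $R'$ be the members of $R$ that $z$ disapproves. Put $d$ helpers approved by $z$ on children of $z$. Apply the first part, using $R'$, to each of their subtrees and to the rest of $S$. Then $z$ approves no grandchild, so its edges are safe. The bound follows from the Cauchy–Schwarz inequality. ∎

We distinguish three properties of the sequence of profiles.

- It is *rich* if for every $\varepsilon>0$ there is $\delta>0$ such that at most $\varepsilon n$ agents approve fewer than $\delta n$ agents.
- It is *very rich* if, for some $\delta>0$, only $O(1)$ agents approve fewer than $\delta n$ agents.
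- It is *dense* if for every $\rho>0$ there is $\eta>0$ such that no $\eta$-sparse set has $\rho n$ or more members.

**Lemma 6.** *Let the profiles be rich, and let $\varepsilon>0$. There is a reserve $W$ of at most $\varepsilon n$ agents such that every agent outside $W$ approves $\Omega(n)$ members of $W$, and the following holds.*

*Let $F$ be a rooted forest with $o(n)$ roots and maximum degree $\Delta_F=o(n)$. Suppose that:*

1. *each root $z$ holds an agent outside $W$ and has a demand $d(z)\le m(z)$, and the demands sum to $o(n)$;*
2. *$h$ seats are marked, where either $h=O(1)$, or the profiles are very rich and $h\Delta_F=o(n)$;*
3. *at least $|F|+\varepsilon n$ agents outside $W$ are unused, and only $o(n)$ members of $W$ are used.*

*Then the rest of $F$ can be seated so that its edges are safe whoever sits above the roots, each root $z$ approves at least $d(z)$ children, and all marked seats are full. If the profiles are dense, the edges from a marked seat to its children stay safe when it is given further children whom it approves.*

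*The reserve can be chosen to avoid one prescribed agent who approves $\Omega(n)$ agents.*

*Proof.* Choose $\delta$ so that at most $\varepsilon n/4$ agents approve fewer than $\delta n$ agents. Independently put each agent into $W_1$ with probability $\varepsilon/4$, into $W_2$ with probability $\varepsilon/4$, and otherwise into neither. By Hoeffding's inequality we may assume that $|W_1\cup W_2|\le3\varepsilon n/4$, and that an agent with $q$ approvals has at least $\varepsilon q/4-n^{2/3}$ of them in each $W_i$.

Let $W$ consist of $W_1$, $W_2$ and the agents with fewer than $\delta n$ approvals. To avoid a prescribed agent, decrease $\delta$ and remove her from $W_1\cup W_2$. The unused agents outside $W$ form the *pool*. It always has at least $\varepsilon n$ members.

Choose $\eta$ small in terms of $\varepsilon$ and $\delta$, and then $\zeta$ smaller still. Join the roots of $F$ to an auxiliary root and apply Lemma 1. Seat each piece whose top is a root of $F$ by Lemma 5, with the given demand. All helpers come from $W_1$.

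We process the separators in $F$ from the top and make each of them full. Edges between separators then satisfy (S3). Let $p$ be the current separator, which is already occupied, and put $k=m(p)$.

*Type I: the pool agents approved by $p$ contain an $\eta$-sparse set of size at least $\varepsilon n/8$.* Choose all children of $p$ from this set by Lemma 3. For each child $c$ that is not a separator, apply Lemma 5 to its piece. If $c$ is small, take $d=0$. If $c$ is big, let $d$ be one more than the number of siblings it approves. Then $d\le\min(m(c),1+16\eta\,m(c))$. The edge $pc$ satisfies (S3) or (S2).

*Type II: there is no such set.* This remains true as the pool shrinks. Treat the children $c$ in turn.

- If $c$ is a separator, give it an unused member of $W_2$ approved by $p$. Among these, choose one who approves the most agents.
- Otherwise, suppose $p$ approves at least half of the pool. By Lemma 2, the approved agents contain a template. Seat the whole piece from it so that $c$ and the parent of the exit are full. Then $pc$ satisfies (S3).
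- In the remaining case, give $c$ a member of $W_2$ approved by $p$. Apply Lemma 5 with $d=0$ to the pool agents that $p$ disapproves. Then $p(Y_c)=0$.

It remains to check the supplies. The separators in $F$ have $o(n)$ children in total. So there are $o(n)$ pieces, and only $o(n)$ members of $W_2$ are used. Every separator approves $\Omega(n)$ agents. If there are $O(1)$ separators, this follows from richness by induction, since a separator taken from $W_2$ is the best of $\Omega(n)$ candidates. In the very rich case one constant works at every step. Hence $W_2$ suffices.

The values $d+1$, taken over all pieces, sum to at most $17\eta n$. By Cauchy–Schwarz, at most $(33\eta+\sqrt{17\eta})n$ helpers are needed. For small $\eta$ this is less than $\varepsilon\delta n/5$, so $W_1$ suffices.

If the profiles are dense, choose $\eta$ so that Type I never occurs. For every child $c$ of a separator $p$, either both seats are full or $p(Y_c)=0$. Further approved children of $p$ affect neither condition. ∎

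## 5 Neighborhood Stability on Large Trees

We now prove our central result.

**Theorem 2.** *There is a constant $n_0$ such that every tree with at least $n_0$ vertices admits a neighborhood stable assignment for every binary preference profile.*

Suppose there is a sequence of counterexamples with $n\to\infty$. We pass to subsequences freely. In particular, we may assume that the maximum degree is either $o(n)$ or $\Omega(n)$. In each of the six cases below we construct a neighborhood stable assignment, which is a contradiction.

### 5.1 Trees of Sublinear Maximum Degree

Let $\beta>0$ be a small constant, to be fixed in each case. Take a deepest seat $u$ whose subtree has more than $\beta n$ seats. Some union $U$ of subtrees of its children satisfies $\beta n/2\le|U|\le2\beta n$. Re-root $T$ at $u$. Only $o(n)$ seats have depth one.

A *bare path* consists of nine consecutive seats, each with exactly one child. If $U$ has $\ell$ leaves, then at least $|U|-2\ell$ of its seats have exactly one child, and these form at most $2\ell$ chains. Therefore $U$ has at least $|U|/100$ leaves or at least $|U|/20$ disjoint bare paths. When we vacate a seat $w$ of a bare path, we denote the consecutive seats around it by $g,p,c,w,y,z$, from the top. Only the edges $pc$, $cw$, $wy$ and $yz$ depend on $w$.

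A set of vacant seats in $U$ is *free* if all edges within $U\cup\{u\}$ are safe however these seats are filled.

**Lemma 7.** *Let $H$ be an $o(1)$-sparse set. Let $U$ be a union of subtrees of children of $u$, with $|U|=\Omega(n)$ and $|U|\le|H|/100$. Then $u$, its children and $U$ can be seated from $H$, apart from at least $|U|/4000$ free seats.*

*If at most $|U|/200$ leaves of $U$ have depth two, the children of $u$ outside $U$ can be left to be seated arbitrarily. In that case all free seats have depth at least three, and $u$ approves no grandchild in $U$.*

*Proof.* The *default rule* gives a seat an unused member of $H$ who is not linked to its grandparent. Under this rule every edge satisfies (S1). If $U$ has many bare paths, use it everywhere and then vacate their middle seats. The edges $pc,wy$ satisfy (S2), and $cw,yz$ satisfy (S1).

Otherwise, consider the leaves of depth at least two, or at least three for the second statement. Choose a residue class of depths modulo 3 that contains a third of them. Proceed from the top by the default rule, except at the grandparents $p$ of the chosen leaves.

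Let such a seat $p$ have children $c_1,\dots,c_k$, and let $c_i$ have $b_i$ leaf children in $U$. We choose $p$ and its children together. They come from the set $H'$ of unused members of $H$ linked to neither the parent nor the grandparent of $p$. We have $|H'|\ge0.9|H|$. It suffices to free a sixth of the $\sum_i b_i$ leaves.

If $k=1$, then $c_1(X_{c_1})=0$ and all these leaves are free. Let $k\ge2$. We have three options, and in each the unspecified grandchildren of $p$ follow the default rule.

- (O1) If $p$ approves $t\ge1$ children, then $\min(b_i,t-1)$ leaves of each $c_i$ are free by (S1).
- (O2) If $c_i$ approves $k$ of its leaves, its other leaves are free by (S2).
- (O3) If $c_i$ approves no sibling, all its leaves are free by (S2).

Let $I=\{i:b_i\ge2k\}$. A *star* is an agent together with $k$ agents she approves. Greedily collect up to $|I|+1$ disjoint stars in $H'$.

If we find that many, (O1) with $t=k$ frees at least $b_i/3$ leaves for every $i\notin I$. Alternatively, (O2) frees at least $b_i/2$ for every $i\in I$. We take the better option.

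Otherwise delete the collected stars, which contain at most $|U|$ agents. The remaining set has maximum out-degree $t<k$. Option (O1) frees all leaves of every $c_i$ with $b_i<t$. Alternatively, consider the at most $|U|/\max(t,1)$ children with $b_i\ge\max(t,1)$. The remaining set has average link degree at most $2t$, so it contains at least $0.8|H|/(2t+1)$ pairwise unlinked agents. Seat these children from among them. They approve at most $|U|$ remaining agents, whom we avoid for the other children. Then (O3) frees all their leaves. Again we take the better option.

Every edge other than the edges $pc_i$ still has an upper seat that approves no grandchild. ∎

**Case 1: the profiles are not rich.** Along a subsequence, $\Omega(n)$ agents each approve $o(n)$ agents. They contain an $o(1)$-sparse set of size $\Omega(n)$. Let $H$ be half of this set. Choose $\beta$ so that $|U|\le|H|/100$, and put $\varepsilon=10^{-5}\beta$. Set aside a set $Q_0$ of $\lfloor\varepsilon n\rfloor$ agents from the other half. Lemma 7 gives at least $3\varepsilon n$ free seats.

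For each child $c\notin U$ of $u$, seat the forest below $c$ by Lemma 4. Use only unused agents approved by neither $u$ nor $c$, taking $Q$ from $Q_0$ and $R$ from outside $Q_0$. The free seats provide the required surplus. There are $o(n)$ applications, so $Q_0$ suffices. The edge $uc$ and the edges from $c$ to its children satisfy (S1). Finally, fill the free seats.

**Case 2: the profiles are rich but not dense.** Along a subsequence there is an $o(1)$-sparse set $H$ of size $\Omega(n)$. Choose $\beta$ so that $|U|\le|H|/200$, put $\varepsilon=10^{-5}\beta$, and take the reserve $W$ of Lemma 6. Remove $W$ from $H$. The resulting set is $\eta$-sparse for some $\eta=o(1)$.

Let $k=m(u)$. Choose an integer $L\to\infty$ so slowly that $\sqrt\eta\,L^L\to0$. Consider the numbers $r=\lfloor17\sqrt\eta\,k\rfloor L^i$ for $0\le i<L$. For one of them, the subtrees of the children $c$ with $r\le m(c)<Lr$ contain at most $n/L$ seats. Fix this $r$.

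Call the $r$ children with the smallest subtrees *special*. Call the other children with $r\le m(c)<Lr$ *intermediate*. Since $r=o(k)$, the subtrees of both kinds contain $o(n)$ seats. Remove them from $U$.

If the second statement of Lemma 7 applies, use it to seat $U\cup\{u\}$. Otherwise put any member of $H$ on $u$, and leave $U$ for later. In either event, at most $\sqrt\eta|H|$ members of $H$ approve more than $\sqrt\eta\,k$ of the children already seated. Avoid them, and use Lemma 3 to seat all remaining non-special children from $H$. Each of these approves at most $r$ non-special siblings, so it will have $c(X_c)\le2r$.

Give the special children agents of $W$ approved by $u$. Seat their subtrees by Lemma 5 with $d=0$, using members of $H$ that $u$ disapproves and $o(n)$ helpers from $W$. Seat the intermediate subtrees by the default rule. The edges from $u$ to both kinds of children satisfy (S1).

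Consider any other child $c$ seated by Lemma 3. If $m(c)<r$, then $uc$ satisfies (S1), and we put $d(c)=0$. If $m(c)\ge Lr$, then $uc$ is safe once $c$ approves $d(c)=2r\le2m(c)/L$ children. These demands sum to $o(n)$.

If $U$ was left for later, more than $|U|/200$ of its leaves have depth two. Complete $U$ by the default rule. For each child $c\in U$ of $u$ with at least $d(c)$ leaves, vacate its leaves and put agents of $W$ approved by $c$ on $d(c)$ of them. The other vacated leaves are free.

In both situations there are at least $3\varepsilon n$ free seats. Lemma 6 seats the remaining subtrees of $u$ and meets their demands. We then fill the free seats.

**The dense cases.** In the next two cases the profiles are rich and dense. We seat $U\cup\{u\}$ so that $u$ lies outside the reserve and approves its children in $U$. We leave at least $\gamma|U|$ seats vacant, for an absolute constant $\gamma>0$. Once $u$ is full, *any* set of agents of the right size will be able to fill these seats safely.

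This suffices. After fixing $\beta$, take $\varepsilon=\gamma\beta/10$ and the reserve $W$ of Lemma 6. The constructions use only $o(n)$ members of $W$. Lemma 6 then seats $T-U$ with $u$ marked, and the remaining agents fill the vacancies.

**Case 3: the profiles are rich and dense, with $o(n^2)$ pairs of friends.** Choose an agent $x$ who approves $\Omega(n)$ agents. By richness, $x$ approves a set $R$ of $\Omega(n)$ agents, each of whom approves $\Omega(n)$ agents.

By density, every set of linear size spans $\Omega(n^2)$ arcs. Apply this to $R$, and then to the out-neighborhoods of linear size within $R$. We obtain $\Omega(n^3)$ triples with $a_1\to a_2\to a_3$ and $a_1\to a_3$. Only $o(n^3)$ of them contain friends. The deletion in Lemma 2 now gives a cyclic template of width $\Omega(n)$ in $R$ in which also $a_3\nrightarrow a_1$.

Take $\beta$ small, and choose $W$ to avoid $x$. Seat $U\cup\{u\}$ from the template, avoiding $W$. If $U$ has many leaves, choose the labels so that a third of those of depth at least two have label 1. If $u$ has label 3, replace its occupant by $x$. Its edges into $U$ will then satisfy (S3).

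If $U$ has many bare paths, vacate in each the seat labeled 1 among its three middle seats. The edges $pc$ and $wy$ satisfy (S2), because $c\nrightarrow g$ and $y\to z$. The edges $cw$ and $yz$ satisfy (S1).

Otherwise consider a seat $c\in U$ labeled 3 with $b$ leaves. Its parent $p$ will be full and approves no child of $c$. Put $k=m(p)$.

- If $k=1$, then $c(X_c)=0$, and we vacate all $b$ leaves.
- If $k\ge2$ and $b<2k$, we vacate $\min(b,k-1)\ge b/3$ leaves. Then (S1) holds.
- If $k\ge2$ and $b\ge2k$, we put agents outside $W$ approved by $c$ on $k$ leaves and vacate the others. Then (S2) holds.

The edges below $c$ remain safe, because $c$ approves no grandchild.

**Case 4: the profiles are rich and dense, with $\Omega(n^2)$ pairs of friends.** There is a mutual template of width $\Omega(n)$. We will seat $U\cup\{u\}$ from outside $W$ so that adjacent agents are friends.

If $U$ has many bare paths, vacate their middle seats. The edges $pc,cw$ satisfy (S1), since $p\to g$ and $c\to p$. The edges $wy,yz$ satisfy (S2), since $y$ and $z$ are full.

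Suppose now that $U$ has at least $|U|/100$ leaves. Let $b(c)$ be the number of leaf children of $c\in U$. Degrees in $U$ sum to at most $2|U|$. So the seats $c$ with more than 1000 children of degree at least $b(c)/2$ carry at most $|U|/250$ leaves. Among the other seats with $b(c)\ge1$, *select* those of one depth parity, carrying at least $|U|/400$ leaves. Each selected seat has at most $K=1001$ neighbors of degree at least $b(c)/2$.

Only leaves of selected seats will be vacated. Hence every non-leaf neighbor $v$ of a selected seat $c$ approves all its own neighbors. Put $t(v)=\deg c-\deg v$. The edge $cv$ is safe under either of the following conditions.

- (C1) $c$ disapproves at most $t(v)$ of its leaves. Then $c$ does not gain by the swap.
- (C2) $v$ disapproves at least $t(v)$ leaves of $c$. Then $v$ does not gain.

**Claim 1.** *For each selected $c$ there is an integer $s$ with $b(c)/(4\cdot9^K)\le s\le b(c)$ such that at most $K$ non-leaf neighbors satisfy $0<t(v)<s$, and their values $t(v)$ sum to at most $s/8$.*

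*Proof of Claim.* List the positive values as $t_1\le t_2\le\cdots$, followed by $\infty$. Put $s_0=\lceil b(c)/(4\cdot9^K)\rceil$ and $s_i=s_{i-1}+8t_i$. Stop at the first $i$ with $t_{i+1}\ge s_i$, and put $s=s_i$.

If $s_0=1$, we stop at once. Otherwise $s_0\le b(c)/(2\cdot9^K)$, and each step multiplies $s_i$ by at most 9. Since $t(v)<b(c)/2$ implies $\deg v>b(c)/2$, we stop by step $K$, with $s\le b(c)/2$. ∎

Call these neighbors *critical*, and leave $s$ leaves of $c$ vacant. The edges to all other neighbors are safe however the vacancies are filled. To *prepare* $c$ is to fill at most $s/8$ vacancies so that (C2) holds for each critical neighbor. Its remaining vacancies can then take anybody.

Let the template have width $2\omega n$. Sort its members by the number of agents they disapprove, and consider the member in position $\lceil\omega n\rceil$. If her number is $\Omega(n)$, delete the earlier members. The rest is a template of width $\omega n$ whose members each disapprove $\Omega(n)$ agents. For small $\beta$ we can prepare every selected seat without using $W$, and we are done.

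Otherwise, along a subsequence, $\Omega(n)$ agents each disapprove $o(n)$ agents. Delete the $o(n)$ of them who are disapproved by too many of the others. Each survivor is then a friend of all but $o(n)$ survivors. Let $j=o(n)$ be their median number of disapprovals. Split them into halves $Q^-$ and $Q^+$, whose members disapprove at most $j$ and at least $j$ agents, respectively. For $v\in Q^+$, fix a set $D_v$ of $j$ agents whom $v$ disapproves.

Sample each survivor with probability $1/16$. Discard a sampled $v\in Q^+$ if more than $j/4$ members of $D_v$ are sampled. By Markov's inequality, this has conditional probability at most $1/4$. We may therefore shrink $Q^-$ and $Q^+$ to sets of size $\Omega(n)$ such that each $D_v$ has at least $3j/4$ members outside $Q^-\cup Q^+$.

Take $\beta$ small. Use $Q^-$ for the selected seats and $Q^+$ for all other occupied seats. If $t(v)\ge j$, then (C1) holds automatically, so preparations may ignore $v$. We now create at least $j$ vacancies that can take anybody.

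- Suppose some selected $c$ has $s\ge2j$. Before seating anything else, put pairwise friends on its critical neighbors, and keep their sets $D_v$ unused. Then seat the rest from the top; each seat has at most $K+1$ occupied neighbors when it is reached. Preparing $c$ from the sets $D_v$ leaves at least $7s/8\ge j$ such vacancies.
- Otherwise, prepare selected seats one at a time until there are at least $j$ such vacancies. Before each preparation, fewer than $j/7$ agents have been spent, and fewer than $j/4$ more are needed. The $3j/4$ members of each $D_v$ outside $Q^-\cup Q^+$ therefore suffice.

These preparations use $o(n)$ agents. At the end, we first fill the vacancies of the unprepared seats $c$. At every step at least $j+1$ agents remain, so $c$ approves one of them. Each such $c$ ends up approving all its neighbors, so its edges satisfy (S3). The last agents take the vacancies of the prepared seats.

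### 5.2 Trees of Linear Maximum Degree

A seat of linear degree has many small subtrees below it. We call the subtrees whose seating we postpone *items*.

**Observation 3.** *Suppose the unfilled seats form a list of items, each with at most $K$ seats, and put $M=M(K)$. Suppose that either none or at least $2M$ of the items have more than one seat. Then the items can be filled so that their internal edges are safe, with their roots filled in the listed order. An item's root is approved by its parent whenever that parent approves at least $M$ unused agents when the item is reached.*

*Proof.* Give each item with more than one seat a homogeneous set that agrees about its parent. In the first $M$ such items, leave one leaf vacant until the end. At least $M$ agents are then unused whenever a homogeneous set is needed. Whenever the parent of an item approves $M$ unused agents, choose among those. Observation 2 completes the proof. ∎

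**Case 5: the profiles are not very rich.** Along a subsequence, an unbounded number of agents each approve $o(n)$ agents. Root $T$ at a seat $u$ of degree at least $\rho n$, where $\rho>0$ is constant. Seat one of those agents on $u$.

Put $K=\lceil2/\rho\rceil$. At least $\rho n/2$ children of $u$ have subtrees with at most $K$ seats. Among these subtrees, take as items either those with one seat or the others, whichever are more numerous. Let $F$ consist of all other subtrees of children of $u$. Take $J$ from Lemma 4 with $\varepsilon=\rho/8$, and put $q=J+K+1$.

If $u$ approves at least $qK+M(K)$ agents, fill $q$ items with homogeneous sets that are approved by $u$ and agree about $u$.

Otherwise put each agent approved by $u$ into a separate item. She goes on its root if the item has height at most one, and otherwise on a leaf at least two levels below its root. Complete the item with a homogeneous set of agents who are disapproved by $u$ and agree about $u$. Its internal edges either end in leaves or are safe by Observation 2.

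Now seat $F$ by Lemma 4, excluding from $R$ all agents approved by $u$. Finish with Observation 3. Let $c$ be any child of $u$. In the first situation, $u(Y_c)\le\max(J,K)\le u(X_c)$. In the second, $u(Y_c)=0$. So all edges are safe.

**Case 6: the profiles are very rich.** Root $T$ arbitrarily, and put $L=\lfloor\log_2\log_2\log_2n\rfloor$. For $r=n/2^i$ with $L<i\le2L$, let $h(r)$ be the number of seats with $m(v)>r$. Summing a geometric series gives
$$\sum_r r\,h(r)\le2\sum_v m(v)\le2n.$$
Fix $r$ with $r\,h(r)=o(n)$, and call the $h=h(r)$ seats with $m(v)>r$ *hubs*. Put $K=n/r$ and $M=M(K)$. Then $h\le K$ and $M=n^{o(1)}$.

Number the hubs from 1 to $h$ by increasing $m(v)$, breaking ties by increasing depth. The $i$-th hub $v$ *keeps* $\min(m(v),\lceil r\rceil+4Mi)$ children. These include all children whose subtrees have more than $K$ seats, of which there are fewer than $r$. The subtrees of its other children are items. If fewer than $2M$ items in total have more than one seat, keep those as well.

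The tree left after removing the items has maximum degree $O(r)$ and omits $\Omega(n)$ seats. Seat it by Lemma 6, with the hubs marked and any agent outside the reserve on the root. Then apply Observation 3, listing the items by decreasing number of their hub.

Only edges at hubs remain to be checked. A hub approves more than $r$ children, so it gains nothing by swapping with a neighbor that is not a hub. Let $v,w$ be adjacent hubs, where $v$ has the larger number $i$.

Suppose $v$ is full in $T$. If $v$ is the parent, then $m(w)<m(v)$ and (S3) holds. If $v$ is the child, then $m(v)\ge m(w)$ and (S2) holds.

Suppose $v$ is not full. Then $v$ approved fewer than $M$ unused agents before any item of $w$ was filled. Its $\lceil r\rceil+4Mi$ or more kept children are all approved. So $v$ approves at least $\lceil r\rceil+4Mi-1$ of its neighbors other than $w$. Among the other neighbors of $w$, it approves at most
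$$\bigl(\lceil r\rceil+4M(i-1)+2M\bigr)+1+(M-1)=\lceil r\rceil+4Mi-M.$$
The three terms count the kept children of $w$, its parent, and the roots of its items. Hence $v$ does not gain by the swap.

This completes the proof of Theorem 2. ∎

## 6 Conclusion

We have shown that all but finitely many trees admit a neighborhood stable assignment for every binary preference profile. On the remaining trees, Theorem 1 gives stability up to one approved neighbor, and exact stability in the absence of induced directed triangles.

The most immediate question is whether the size threshold can be removed. By Proposition 1, adjacent swaps from an arbitrary assignment will not suffice. It is also open whether the assignments of Theorem 2 can be computed in polynomial time. Finally, it would be interesting to extend the theorem, still without a degree bound, to planar seat graphs or to non-negative cardinal preferences.

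## References

1. A. Agarwal, E. Elkind, J. Gan, and A. A. Voudouris. Swap stability in Schelling games on graphs. *AAAI*, 2020. arXiv:1909.02421.
2. H. Aziz, G. Lisowski, M. Suzuki, and J. Vollen. Neighborhood stability in assignments on graphs. arXiv:2407.05240, 2024.
3. D. Berriaud, A. Constantinescu, and R. Wattenhofer. Stable dinner party seating arrangements. *WINE*, 2023. arXiv:2305.09549.
4. D. Bilò, V. Bilò, P. Lenzner, and L. Molitor. Topological influence and locality in swap Schelling games. arXiv:2005.02752, 2020.
5. H. L. Bodlaender, T. Hanaka, L. Jaffke, H. Ono, Y. Otachi, and T. C. van der Zanden. Hedonic seat arrangement problems. *AAMAS*, 2020. arXiv:2002.10898.
6. M. Bullinger and W. Suksompong. Topological distance games. *AAAI*, 2023.
7. E. Ceylan, J. Chen, and S. Roy. Optimal seat arrangement: What are the hard and easy cases? *IJCAI*, 2023. arXiv:2305.10381.
8. A. Deligkas, E. Eiben, Š. Schierreich, and A. A. Voudouris. Network allocation games with anonymous preferences. arXiv:2607.23248, 2026.
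9. F. Glitzner. Designing pairwise-stable agent seating arrangements. arXiv:2607.27102, 2026.
10. S. Kawase and S. Miyazaki. Computational complexity of envy-free and exchange-stable seat arrangement problems on grid graphs. arXiv:2411.10719, 2024.
11. M. Krivelevich. Embedding spanning trees in random graphs. *SIAM Journal on Discrete Mathematics* 24, 2010.
12. D. Kühn, R. Mycroft, and D. Osthus. A proof of Sumner's universal tournament conjecture for large tournaments. *Proceedings of the London Mathematical Society* 102, 2011.
13. S. Massand and S. Simon. Graphical one-sided markets. *IJCAI*, 2019.
14. V. Rödl, A. Ruciński, and E. Szemerédi. A Dirac-type theorem for 3-uniform hypergraphs. *Combinatorics, Probability and Computing* 15, 2006.
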